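# Superlinear System Level Synthesis: A Globally Convergent Riccati Method for Robust MPC under Multiplier Existence Alone

Claude

*Autonomous unpublished manuscript*

**Abstract.** The fast-SLS algorithm for robust model predictive control (MPC) costs $\mathcal O(N^2n^3)$ operations per iteration, for horizon $N$, state-plus-input dimension $n$ and $\mathcal O(n)$ constraints per stage. Its convergence guarantee is local and linear, and it needs small disturbances, smoothed tightenings and a nondegenerate solution. We give a Riccati-based algorithm with the same cost per iteration that converges globally and superlinearly in exact arithmetic. Beyond positive definite cost weights, it assumes only that a Lagrange multiplier exists. The disturbance size is arbitrary, the tightenings may be exact, and neither linear independence nor strict complementarity is required. After a transient polynomial in the problem size and explicit condition numbers, accuracy $\epsilon$ takes $\mathcal O((N^2+Nm^2)\log\log(1/\epsilon))$ further operations at fixed stage dimensions, where $m$ constraints are active.

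## 1. Introduction

Robust MPC becomes less conservative when the feedback is optimized together with the nominal trajectory. Disturbance feedback (Goulart et al., 2006) and system level synthesis (SLS; Anderson et al., 2019) make this joint problem convex, at the price of $\Theta(N^2)$ variables. A structured interior-point iteration costs $\mathcal O(N^3)$ (Goulart et al., 2008).

Building on Messerer and Diehl (2021), Leeman et al. (2024) introduced fast-SLS, which alternates a nominal quadratic program with $N$ Riccati recursions. They prove local linear convergence for a smoothed problem. The proof assumes small disturbances, the linear independence constraint qualification (LICQ), second-order sufficiency and strict complementarity. Later work embeds the method in nonlinear MPC (Leeman et al., 2025) and parallelizes its iterations (Fang and Chou, 2026). We know of no extension of the convergence guarantee. Section 4 shows that fast-SLS can cycle when the disturbance is not small.

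For smooth programs, superlinear convergence without a constraint qualification is well understood (Wright, 1998, 2005; Hager, 1999; Izmailov and Solodov, 2004). The exact SLS problem, however, is a second-order cone program. The closest conic results assume primal and dual nondegeneracy (Mohammad-Nezhad and Terlaky, 2019) or quadratic growth of the dual function (Cui et al., 2019). Both can fail for strictly feasible SLS problems, as Section 4 also shows. Real algebraic methods achieve a $\log\log(1/\epsilon)$ dependence without such conditions, but with a factor exponential in the number of variables (Renegar, 1992).

### Contribution

Assuming positive definite weights and the existence of a multiplier, we obtain an algorithm with the following properties.

- It converges from every initialization and for every disturbance size, with exact or smoothed tightenings (Theorem 1).
- Its residual converges q-superlinearly and its primal iterates r-superlinearly, without LICQ or strict complementarity (Theorem 1).
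- With $\mathcal O(n)$ constraints per stage, every iteration costs $\mathcal O(N^2n^3)$ (Section 3.5).
- A variant has a q-quadratically convergent residual. At fixed stage dimensions, its iterations eventually cost $\mathcal O(N^2)$ if $m=\mathcal O(\sqrt N)$.

There are two main steps. First, the primal iterates alone identify the active constraints and the vanishing norms. We then drop every cone condition on the multipliers, which restores an error bound that the original problem may lack. Second, the resulting Newton matrix is the fast-SLS matrix plus corrections that can be applied without raising the cubic dependence on $n$.

Several ingredients are borrowed. The global phase is a dual fast gradient method (Beck and Teboulle, 2009; Patrinos and Bemporad, 2014). Identification by thresholds follows Facchinei et al. (1998). Passing to an equality system and stabilizing its Newton step follow the works on smooth programs cited above. Reuse of a Jacobian goes back to Shamanskii (1967); see also Fan (2013) and Doikov et al. (2023). The fast matrix products use quasiseparable structure (Eidelman and Gohberg, 1999).

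### Notation

We write $(a,b)$ for stacked vectors or matrices, $(x)_+=\max\{x,0\}$, and $\top$ for adjoints. Operation counts refer to exact real arithmetic with square roots and comparisons.

## 2. Problem setup and SLS formulation

Consider the system
$$x_{k+1}=A_kx_k+B_ku_k+E_kw_k,\qquad x_0=\bar x_0,\qquad \|w_k\|_2\le1,$$
with $E_k\in\mathbb R^{n_x\times n_x}$ arbitrary and $n=n_x+n_u$. Constraint $a$ acts at stage $k(a)\in\{0,\dots,N\}$ and reads $g_a^\top(x_{k(a)},u_{k(a)})+b_a\le0$. Each stage has at most $n_c$ constraints, and stage $N$ has no input.

Let $u_k=v_k+\sum_{j<k}\Phi^u_{k,j}w_j$ and $x_k=z_k+\sum_{j<k}\Phi^x_{k,j}w_j$. Write $y_k=(z_k,v_k)$ and $\Phi_{k,j}=(\Phi^x_{k,j},\Phi^u_{k,j})$. For weights $W_k,\bar W_k\succ0$, the SLS problem is
$$
\begin{aligned}
\min_{y,\Phi}\quad&\sum_k y_k^\top W_ky_k+\sum_{j<k}\operatorname{tr}(\Phi_{k,j}^\top\bar W_k\Phi_{k,j})\\
\text{s.t.}\quad&z_{k+1}=[A_k\ B_k]y_k,\qquad z_0=\bar x_0,\\
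&\Phi^x_{k+1,j}=[A_k\ B_k]\Phi_{k,j},\qquad \Phi^x_{j+1,j}=E_j,\\
&g_a^\top y_{k(a)}+b_a+\sum_{j<k(a)}\sqrt{\|g_a^\top\Phi_{k(a),j}\|_2^2+\epsilon_\beta}\le0\quad\text{for all }a.
\end{aligned}\tag{1}
$$
For $\epsilon_\beta=0$, the inequalities are equivalent to robust constraint satisfaction (Goulart et al., 2006). Leeman et al. (2024) use $\epsilon_\beta>0$. We allow any $\epsilon_\beta\ge0$.

Let $\mathcal S=\mathcal S_{\rm nom}\oplus\mathcal S_0\oplus\dots\oplus\mathcal S_{N-1}$ be the space of solutions of the dynamics with zero initial conditions. Equip it with the inner product defined by the cost. The minimizer of (1) without inequalities is orthogonal to $\mathcal S$. In terms of the deviation $s\in\mathcal S$ from that minimizer, (1) becomes
$$\min_{s\in\mathcal S}\ \tfrac12\|s\|^2\quad\text{s.t.}\quad c_a(s):=\ell_a(s)+\sum_{j<k(a)}\|\phi_{aj}(s)\|\le0,\tag{2}$$
with the affine maps
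$$\ell_a=g_a^\top y_{k(a)}+b_a,\qquad \phi_{aj}=(\Phi_{k(a),j}^\top g_a,\sqrt{\epsilon_\beta}).$$
Denote their linear parts by $\mathcal A_a$ and $\mathcal A_{aj}$, and stack all the maps as $\mathcal As+\mathbf b$. If $G_k$ has the rows $g_a^\top$ of stage $k$, then
$$\|\mathcal A\|^2\le\kappa:=\max_k\max\{1,\|G_kW_k^{-1/2}\|^2,\|G_k\bar W_k^{-1/2}\|^2\}.$$

## 3. A superlinear algorithm for SLS

### 3.1 KKT conditions and a reduced system

Define the multiplier cone and the dual function by
$$\mathcal K=\{\lambda=(\mu_a,\xi_{aj}):\ \mu_a\ge0,\ \|\xi_{aj}\|\le\mu_a\},\qquad D(\lambda)=\langle\lambda,\mathbf b\rangle-\tfrac12\|\mathcal A^\top\lambda\|^2.$$

**Assumption 1.** There is $\lambda^\star\in\mathcal K$ such that $s^\star=-\mathcal A^\top\lambda^\star$ is feasible and $\langle\lambda^\star,\mathcal As^\star+\mathbf b\rangle=0$.

These are the Karush–Kuhn–Tucker (KKT) conditions of (2), so $s^\star$ is its unique minimizer. The assumption follows from strict feasibility. It also follows from the hypotheses of Leeman et al. (2024).

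Put $\phi^\star_{aj}=\phi_{aj}(s^\star)$. For $\lambda\in\mathcal K$ and $s=-\mathcal A^\top\lambda$, expanding the square gives
$$
D(\lambda^\star)-D(\lambda)=\tfrac12\|s-s^\star\|^2+\sum_a\mu_a|c_a(s^\star)|+\sum_{a,j}\big(\mu_a\|\phi^\star_{aj}\|-\langle\xi_{aj},\phi^\star_{aj}\rangle\big).\tag{3}
$$
Every summand is nonnegative.

A *pattern* $\Pi=(I,Z)$ consists of a set $I$ of constraints and a set $Z$ of pairs $(a,j)$ with $a\in I$ and $j<k(a)$. Let $P$ contain the remaining such pairs. The optimal pattern $\Pi^\star$ is
$$I^\star=\{a:c_a(s^\star)=0\},\qquad Z^\star=\{(a,j):a\in I^\star,\ \phi^\star_{aj}=0\}.$$
For a given pattern, define
$$h(s)=\Big(\big(\ell_a(s)+\textstyle\sum_{j:(a,j)\in P}\|\phi_{aj}(s)\|\big)_{a\in I},\ (\phi_{aj}(s))_{(a,j)\in Z}\Big).$$
Its multiplier $\nu=((\mu_a)_I,(\xi_{aj})_Z)$ is **unconstrained**. For $p=(s,\nu)$, the reduced system and its residual are
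$$F(p)=\big(s+h'(s)^\top\nu,\ h(s)\big),\qquad r(p)=\|F(p)\|.$$
They are defined whenever $\phi_{aj}(s)\ne0$ on $P$.

On $P$, put $e_{aj}=\phi_{aj}/\|\phi_{aj}\|$ and $\eta_{aj}=\mu_a/\|\phi_{aj}\|$. The Hessian of the reduced Lagrangian is
$$H(p)=\mathrm{Id}+\sum_P\eta_{aj}\mathcal A_{aj}^\top(\mathrm{Id}-e_{aj}e_{aj}^\top)\mathcal A_{aj}.$$
Since $\|\mathcal A\|^2\le\kappa$,
$$\eta_{aj}\ge-\tfrac1{2\kappa}\ \text{ on }P\quad\Longrightarrow\quad H(p)\succeq\tfrac12\mathrm{Id}.\tag{4}$$

### 3.2 Global and local iterations

The global iteration starts from any $\lambda_0\in\mathcal K$, with $\tilde\lambda_1=\lambda_0$ and $\alpha_1=1$:
$$
\begin{aligned}
\lambda_t&=\operatorname{proj}_{\mathcal K}\big(\tilde\lambda_t+\kappa^{-1}\nabla D(\tilde\lambda_t)\big),&\bar s_t&=-\mathcal A^\top\lambda_t,\\
\alpha_{t+1}&=\tfrac12\Big(1+\sqrt{1+4\alpha_t^2}\Big),&\tilde\lambda_{t+1}&=\lambda_t+\tfrac{\alpha_t-1}{\alpha_{t+1}}(\lambda_t-\lambda_{t-1}).
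\end{aligned}\tag{5}
$$
It proposes the pattern $\Pi_t$ given by
$$I_t=\{a:c_a(\bar s_t)\ge-t^{-1/2}\},\qquad Z_t=\{(a,j):a\in I_t,\ \|\phi_{aj}(\bar s_t)\|\le t^{-1/2}\}.$$
Let $\bar p_t$ consist of $\bar s_t$ and the components of $\lambda_t$ selected by $\Pi_t$.

The local iteration uses a matrix frozen at an earlier pair $\hat p=(\hat s,\hat\nu)$, called the *anchor*:
$$p^+=p-\hat M^{-1}F(p),\qquad \hat M=\begin{bmatrix}H(\hat p)&h'(\hat s)^\top\\h'(\hat s)&-\rho\,\mathrm{Id}\end{bmatrix},\qquad\rho=r(\hat p).\tag{6}$$
If $r(p)=0$, we set $p^+=p$, and no matrix is needed. At iteration $t$, the step is *accepted* if $F(p^+)$ is defined and
$$
\begin{aligned}
&r(p^+)\le\tfrac12r(p),&&\|p^+-p\|\le\tfrac14\sqrt{r(p)},\\
&\|s^+-\bar s_t\|\le t^{-1/2},&&\eta_{aj}(p^+)\ge-\tfrac1{2\kappa}+\sqrt{r(p^+)}\ \text{ on }P.
\end{aligned}\tag{7}
$$

### 3.3 Algorithm and convergence

A *run* is the period between two restarts. Its pattern $(I,Z)$ is fixed, and its delay is
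$$d=\lceil n^3+n|I|^2/N\rceil.\tag{8}$$
A run started at time $T$ has the anchors $p_T,p_{T+d},p_{T+2d},\dots$. Each anchor's matrix is factorized during the next $d$ iterations and used during the following $d$. The *eager variant* sets $d=0$: it factorizes at $p_{t-1}$ and uses the result within iteration $t$.

**Algorithm 1.** For $t=1,2,\dots$:

1. Perform (5) and compute $\Pi_t$.
2. If $t=1$ or $\Pi_t\ne\Pi_{t-1}$, *restart*: set $p_t=\bar p_t$ and discard all factorizations.
3. Otherwise, if the run is within its first $d$ iterations, set $p_t=p_{t-1}$.
4. Otherwise, apply (6) to $p_{t-1}$. Set $p_t=p^+$ if the step is accepted, and restart if it is not.
5. Advance the pending factorization. Output $s_t=s^+$ if a step was accepted, and $s_t=\bar s_t$ otherwise.

Every anchor satisfies the condition in (4). Write $r_t=r(p_t)$.

Let $\gamma$ be the smallest nonzero number among $1$, $|c_a(s^\star)|$ and $\|\phi^\star_{aj}\|$. Let $\varsigma$ be the smallest *nonzero* singular value of $h'(s^\star)$ for the pattern $\Pi^\star$, or $1$ if there is none. Both are positive for every instance. Put
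$$\chi=\max\{2,N,n,n_c,\kappa,\|\lambda_0\|,\|\lambda^\star\|,1/\gamma,1/\varsigma\}.$$
The algorithm does not need to know $\chi$.

**Theorem 1.** *Let Assumption 1 hold, and let $\epsilon_\beta\ge0$ and $\lambda_0\in\mathcal K$ be arbitrary. Algorithm 1 and its eager variant have the following properties.*

*(i) For all $t\ge1$,*
$$\|s_t-s^\star\|\le\frac{2\sqrt\kappa\,\|\lambda_0-\lambda^\star\|}{t+1}+\frac1{\sqrt t}.$$

*(ii) There are $t_0,K\le\chi^{\mathcal O(1)}$, with an absolute exponent, such that for all $t\ge t_0$ no restart occurs, $\Pi_t=\Pi^\star$, and*
$$\|s_t-s^\star\|\le Kr_t,\qquad r_{t+1}\le K\,r_{t-2d}\,r_t.$$

*(iii) For $t\ge t_0$ and $i=\lfloor(t-t_0)/(4d+1)\rfloor$,*
$$\|s_t-s^\star\|\le Kr_t\le2^{-(2d+2)^i}.$$

*In particular, $r_t\to0$ q-superlinearly, and q-quadratically in the eager variant.*

In the rest of this subsection, $K$ and the constants in $O(\cdot)$ are bounded by $\chi^{\mathcal O(1)}$ and may change from line to line.

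**Lemma 1.** *The iteration (5) satisfies $\|\lambda_t\|\le K$ and*
$$\|\bar s_t-s^\star\|\le2\sqrt\kappa\,\|\lambda_0-\lambda^\star\|/(t+1).$$
*Moreover, $\Pi_t=\Pi^\star$ for all $t\ge K$. Whenever $\Pi_t=\Pi^\star$, we have $r(\bar p_t)\le K/t$.*

*Proof.* The gradient of $D$ is $\kappa$-Lipschitz, and $\lambda^\star$ maximizes $D$ over $\mathcal K$ by (3). Beck and Teboulle (2009, Lemma 4.1, Theorem 4.4 and its proof) show that
$$D(\lambda^\star)-D(\lambda_t)\le\frac{2\kappa\|\lambda_0-\lambda^\star\|^2}{(t+1)^2},\qquad \|\alpha_t\lambda_t-(\alpha_t-1)\lambda_{t-1}-\lambda^\star\|\le\|\lambda_0-\lambda^\star\|.$$
Since $\alpha_t\ge1$, the second inequality gives $\|\lambda_t-\lambda^\star\|\le\|\lambda_0-\lambda^\star\|$ by induction. The first inequality and (3) give the bound on $\bar s_t$.

The functions $c_a$ and $\|\phi_{aj}\|$ are $K$-Lipschitz. Their values at $\bar s_t$ and $s^\star$ therefore differ by at most $K/t$. The pattern is correct once $K/t<t^{-1/2}<\gamma/2$.

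Now suppose that $\Pi_t=\Pi^\star$, and write $\lambda_t=(\mu,\xi)$. For $a\notin I^\star$, identity (3) gives $\|\xi_{aj}\|\le\mu_a=O(t^{-2})$. For $(a,j)\in P$, it gives
$$\|\mu_ae_{aj}(s^\star)-\xi_{aj}\|^2\le2\mu_a\big(\mu_a-\langle\xi_{aj},e_{aj}(s^\star)\rangle\big)=O(t^{-2}).$$
Also,
$$\|e_{aj}(\bar s_t)-e_{aj}(s^\star)\|\le2\|\phi_{aj}(\bar s_t)-\phi_{aj}^\star\|/\gamma=O(1/t).$$
Because $\bar s_t=-\mathcal A^\top\lambda_t$, the first block of $F(\bar p_t)$ equals
$$\sum_P\mathcal A_{aj}^\top\big(\mu_ae_{aj}(\bar s_t)-\xi_{aj}\big)-\sum_{a\notin I^\star}\Big(\mathcal A_a^\top\mu_a+\sum_j\mathcal A_{aj}^\top\xi_{aj}\Big)=O(1/t).$$
The second block is $h(\bar s_t)-h(s^\star)=O(1/t)$. ∎

Fix the pattern $\Pi^\star$ and put $J=h'(s^\star)$. Applying the last computation to $\lambda^\star$ shows that its selected components lie in the affine space
$$\mathcal M=\{\nu:s^\star+J^\top\nu=0\}.$$

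**Lemma 2.** *Given $K_1\le\chi^{\mathcal O(1)}$, there is $K_2\le\chi^{\mathcal O(1)}$ such that the following holds on*
$$\mathcal N=\{p:\ \|s-s^\star\|\le1/K_2,\ \|\nu\|\le K_1,\ \eta_{aj}(p)\ge-\tfrac1{2\kappa}\text{ on }P\}.$$

*(a) Every $p\in\mathcal N$ satisfies $\|s-s^\star\|+\operatorname{dist}(\nu,\mathcal M)\le Kr(p)$.*

*(b) Let $p,\hat p\in\mathcal N$, with $0<r(p)\le\rho=r(\hat p)\le1/K_2$ and $\|p-\hat p\|\le\sqrt\rho$. Then (6) satisfies*
$$\|p^+-p\|\le Kr(p),\qquad r(p^+)\le K(\rho+\|p-\hat p\|)\,r(p).$$

*Proof.* On the ball $\|s-s^\star\|\le\gamma/(2\sqrt\kappa)$, we have $\|\phi_{aj}\|\ge\gamma/2$ on $P$. The first three derivatives of $h$ are therefore $O(1)$ there. Take $K_2\ge4\sqrt\kappa/\gamma$.

Let $\bar\nu$ be the projection of $\nu$ onto $\mathcal M$. Put $\delta=(\delta_s,\delta_\nu)=(s-s^\star,\nu-\bar\nu)$ and $r=r(p)$.

(a) The vector $\delta_\nu$ is orthogonal to $\ker J^\top$, so $\|J^\top\delta_\nu\|\ge\varsigma\|\delta_\nu\|$. Taylor expansion in $s$, at fixed $\nu$, gives
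$$F_1(p)=H(p)\delta_s+J^\top\delta_\nu+O(\|\delta_s\|^2),\qquad F_2(p)=J\delta_s+O(\|\delta_s\|^2).$$
The first equation implies $\|\delta_\nu\|=O(r+\|\delta_s\|)$. Pair the two equations with $\delta_s$ and $-\delta_\nu$, add them, and use (4):
$$\tfrac12\|\delta_s\|^2\le r\|\delta_s\|+r\|\delta_\nu\|+O(\|\delta_s\|^3+\|\delta_\nu\|\|\delta_s\|^2)=O(r^2+r\|\delta_s\|+\|\delta_s\|^3).$$
For large $K_2$, the cubic term is absorbed on the left. Hence $\delta_s=O(r)$, and then $\delta_\nu=O(r)$.

(b) Write $F(p)=\hat M\delta+(q_1,q_2)$. Since $F(s^\star,\bar\nu)=0$, part (a) gives
$$\|q_1\|=O\big((\|p-\hat p\|+r)r\big)=O(\sqrt\rho\,r).$$
The second block of $F$ depends only on $s$, which gives a sharper bound. Using $\|\hat s-s^\star\|=O(\rho)$ from (a),
$$\|q_2\|=\|h(s)-h(s^\star)-h'(\hat s)\delta_s+\rho\delta_\nu\|=O(\rho r).$$
Let $\hat M(\omega_1,\omega_2)=(q_1,q_2)$. Pairing with $(\omega_1,-\omega_2)$ yields
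$$\tfrac12\|\omega_1\|^2+\rho\|\omega_2\|^2\le\|q_1\|\|\omega_1\|+\|q_2\|\|\omega_2\|.$$
With $q=0$, this shows that $\hat M$ is invertible. In general, Young's inequality gives
$$\tfrac14\|\omega_1\|^2+\tfrac\rho2\|\omega_2\|^2\le\|q_1\|^2+\frac{\|q_2\|^2}{2\rho}=O(\rho r^2).$$
Thus $p^+-p=-\delta-\omega=O(r)$. For large $K_2$, the point $s^+$ stays in the ball above.

Finally, $F'(\hat p)=\hat M+\operatorname{diag}(0,\rho\,\mathrm{Id})$. Expanding $F(p^+)$ gives
$$F(p^+)=\big(0,\rho(\nu^+-\nu)\big)+O\big((\|p-\hat p\|+r)r\big),$$
which proves the second bound. ∎

*Proof of Theorem 1.* Part (i) follows from Lemma 1 and the third test in (7).

For (ii), let $t$ exceed a sufficiently large power of $\chi$. By Lemma 1, the pattern is $\Pi^\star$ and no longer changes. Suppose that a step is attempted at time $t=T+l$, in a run started at $T$. Let $p=p_{t-1}$ and let $\hat p$ be the anchor. We show that the step is accepted, however early the run started.

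*The residuals are small.* Lemma 1 gives $r_T\le K/T$. After the first $d$ iterations of a run, the residual is at least halved at each iteration. The anchor has index at least $t-1-2d$. Since $t/T\le1+l$ and $d\le\chi^{\mathcal O(1)}$,
$$r(p)\le\rho\le\frac KT\,2^{-(l-1-3d)_+}\le\frac{K(3d+2)}t=O(1/t).\tag{9}$$

*Lemma 2 applies.* Summing the first two tests in (7), and using $\frac14\sum_{i\ge0}2^{-i/2}<1$, gives
$$\|p-\hat p\|\le\sqrt\rho,\qquad \|p-p_T\|\le\sqrt{r_T},\qquad\|\hat p-p_T\|\le\sqrt{r_T}.$$
The multipliers are therefore bounded by some $K_1\le\chi^{\mathcal O(1)}$. Each of $p$ and $\hat p$ was created, by a restart or an accepted step, at a time $t'\ge t-1-3d$. Its primal part is within $O(1/\sqrt{t'})$ of $s^\star$, and it satisfies the condition in (4). Hence $p,\hat p\in\mathcal N$.

*All tests pass.* Put $r=r(p)$, and first suppose that $r>0$. Lemma 2 and (9) give
$$\|p^+-p\|\le Kr\le\tfrac14\sqrt r,\qquad r(p^+)\le2K\sqrt\rho\,r\le\tfrac12r.$$
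They also give
$$\|s^+-\bar s_t\|\le\|s^+-s\|+\|s-s^\star\|+\|s^\star-\bar s_t\|=O(1/t)\le t^{-1/2}.$$

For the last test, note that $\eta_{aj}(p)\ge-\frac1{2\kappa}+\sqrt r$. Indeed, either $p$ passed that test, or $p$ is a restart pair, with $\eta_{aj}\ge0$ and $r=O(1/t)$. The step changes $\eta_{aj}$ by at most
$$Kr\le(1-2^{-1/2})\sqrt r\le\sqrt r-\sqrt{r(p^+)},$$
so the last test passes too. If $r=0$, then $s=s^\star$ by Lemma 2(a), and $p^+=p$ passes all tests.

Restarts thus cease by a time $\chi^{\mathcal O(1)}$. After $3d+1$ more iterations, every step since the anchor has length at most $K$ times its initial residual. Summing gives $\|p-\hat p\|\le2K\rho$. Lemma 2 now yields both inequalities in (ii).

For (iii), use (9) to enlarge $t_0$ until $Kr_{t_0}\le\frac12$. The sequence $L_t=-\log_2(Kr_t)$ is then nondecreasing and at least $1$, and $L_{t+1}\ge L_t+L_{t-2d}$. Summing $2d+1$ of these inequalities gives $L_{t+4d+1}\ge(2d+2)L_t$ for $t\ge t_0$. ∎

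**Remark 1 (early termination).** The iterates need not satisfy the inequalities in (1). Suppose that a point $s^\circ$ with $c_a(s^\circ)\le-\gamma_0<0$ for all $a$ is known, and let $\theta_t=\max_a(c_a(s_t))_+$. By convexity,
$$(\gamma_0s_t+\theta_ts^\circ)/(\gamma_0+\theta_t)$$
is feasible. Since $\theta_t\le\sqrt{\kappa(N+1)}\|s_t-s^\star\|$, this point obeys the same error bounds up to a constant factor.

### 3.4 Newton steps via Riccati recursions

The Hessian couples the columns of each response. A direct Riccati recursion would have state dimension $n_x^2$, and even its stored factors would cost $\mathcal O(N^2n^4)$ to apply. The next result avoids this cost. Put
$$\mathcal C=N^2(n^3+n_cn^2+n_c^2).$$

**Theorem 2.** *Let the anchor satisfy the condition in (4), with $\rho>0$ and $|I|=m$. The matrix $\hat M$ can be factorized in*
$$\mathcal O(\mathcal C+N^2n^6+Nm^2n^4+m^3)$$
*operations. Each subsequent solve takes $\mathcal O(\mathcal C)$ operations.*

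*Proof.* Applying $\mathcal A^\top$ amounts to solving $N+1$ linear-quadratic problems with linear cost terms. Riccati recursions do this in $\mathcal O(\mathcal C)$ operations. The same bound holds for $\mathcal A$, $h'$ and $h'^\top$.

*Reduction.* All quantities below are evaluated at the anchor. Eliminating $\nu$ from (6) leaves the operator
$$H+\rho^{-1}h'^\top h'=\mathcal D+\rho^{-1}VV^\top,\qquad\mathcal D=\operatorname{diag}(\mathrm{Id},\mathcal D_0,\dots,\mathcal D_{N-1}).$$
The $m$ columns of $V$ are the gradients of the components of $h$ indexed by $I$.

Set $\eta_{aj}=1/\rho$ on $Z$. Let $U_j$ have the columns $\mathcal A_{aj}^\top e_{aj}$ for $(a,j)\in P$, and let $\Delta_j$ be diagonal with the corresponding $\eta_{aj}$. Then
$$\mathcal D_j=\mathcal R_j-U_j\Delta_jU_j^\top,\qquad\mathcal R_j=\mathrm{Id}+\sum_{a\in I,\ k(a)>j}\eta_{aj}\mathcal A_{aj}^\top\mathcal A_{aj}.$$
Both operators are at least $\frac12\mathrm{Id}$, as in (4).

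The operator $\mathcal R_j$ has the form of the controller subproblem of Leeman et al. (2024, Section 3.4). It acts identically on all columns of the response, so one Riccati recursion of order $n_x$ factorizes it. All the $\mathcal R_j^{-1}$ can be applied in $\mathcal O(\mathcal C)$ operations in total.

Put $Y_j=U_j^\top\mathcal D_j^{-1}U_j$. Two applications of the resolvent identity give
$$\mathcal D_j^{-1}=\mathcal R_j^{-1}+\mathcal R_j^{-1}U_j(\Delta_j+\Delta_jY_j\Delta_j)U_j^\top\mathcal R_j^{-1}.\tag{10}$$
Woodbury's identity gives
$$(\mathcal D+\rho^{-1}VV^\top)^{-1}=\mathcal D^{-1}-\mathcal D^{-1}VS^{-1}V^\top\mathcal D^{-1},\qquad S=\rho\,\mathrm{Id}+Y_{\rm nom}+\sum_jY_j.\tag{11}$$
Here $Y_{\rm nom}=(\mathcal A_a\mathcal A_{a'}^\top)_{a,a'\in I}$, and each $Y_j$ is padded with zeros.

*Forming $Y_j$.* A Riccati recursion for the vectorized response completes the square:
$$\langle s,\mathcal D_js\rangle=\sum_k\omega_k^\top\Omega_k\omega_k,\qquad \omega_k=\operatorname{vec}\Phi^u_{k,j}-\Lambda_k\operatorname{vec}\Phi^x_{k,j}.$$
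The $\omega_k$ are free coordinates on $\mathcal S_j$. The pivots $\Omega_k$ are positive definite because $\mathcal D_j$ is.

If the $\omega_k$ are independent centered Gaussians with covariances $\Omega_k^{-1}$, then $s$ has covariance $\mathcal D_j^{-1}$. The vectors $\psi_k=\operatorname{vec}\Phi_{k,j}$ then follow a linear recursion with independent noise. Let $T_{l,k}$ be its transition matrices and $\Sigma_k$ its covariances. Write $\langle e_{aj},\mathcal A_{aj}s\rangle=f_a^\top\psi_{k(a)}$. Then
$$(Y_j)_{a'a}=f_{a'}^\top T_{k(a'),k(a)}\Sigma_{k(a)}f_a\qquad\text{for }k(a')\ge k(a).\tag{12}$$

The Riccati recursion, the covariances and the transitions between consecutive stages occurring in $I$ cost $\mathcal O(Nn^6+mn^4)$. Each column of $Y_j$ then needs at most $m$ vector propagations, costing $\mathcal O(mn^4)$. The matrix $Y_{\rm nom}$ is formed in the same way. Summing over $j$ and factorizing $S$ gives the first bound.

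*Applying $Y_j$.* Sort its indices by stage and split them into groups of $n^2$. Let $k_i$ be the last stage in group $i$. For a vector $v$ with blocks $v^{(i)}$, define
$$\sigma_i=\sum_{a\text{ in groups }1,\dots,i}T_{k_i,k(a)}\Sigma_{k(a)}f_av_a.$$
Then $\sigma_i=T_{k_i,k_{i-1}}\sigma_{i-1}+Q_iv^{(i)}$ for some matrix $Q_i$. By (12), the contribution of groups $1,\dots,i$ to block $i+1$ of $Y_jv$ is $P_{i+1}\sigma_i$ for some matrix $P_{i+1}$. All these matrices have at most $n^2$ rows and columns, and they can be computed within the preceding bound.

Store the diagonal blocks explicitly, and use the transposed recursion for the upper triangle. Each group then costs $\mathcal O(n^4)$, and a single short group costs $\mathcal O(m^2)$. Thus $Y_jv$ costs $\mathcal O(mn^2)$.

Since $m\le(N+1)n_c$, formulas (10) and (11) can be applied in $\mathcal O(\mathcal C+Nmn^2+m^2)=\mathcal O(\mathcal C)$ operations. ∎

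### 3.5 Scalability

The projection in (5) separates over the constraints. For an input $(\tilde\mu,\tilde\xi_j)$, take $\mu$ to be the positive part of the root of
$$\mu-\tilde\mu-\sum_j(\|\tilde\xi_j\|-\mu)_+=0,$$
and clip each $\tilde\xi_j$ to length $\mu$. Median selection finds the root in $\mathcal O(N)$ operations. Hence (5), the pattern and the tests all cost $\mathcal O(\mathcal C)$.

With the delay (8), the factorization in Theorem 2 costs $\mathcal O(d\mathcal C)$, or $\mathcal O(\mathcal C)$ per iteration. Combining this with Theorem 1 gives the total cost.

**Corollary 1.** *Every iteration of Algorithm 1 costs $\mathcal O(\mathcal C)$, which is $\mathcal O(N^2(n_x^3+n_u^3))$ if $n_c=\mathcal O(n)$. Under Assumption 1, let $m=|I^\star|$ and $d=\lceil n^3+nm^2/N\rceil$. For $\epsilon\le1/4$, the accuracy $\|s_t-s^\star\|\le\epsilon$ is reached within*
$$\chi^{\mathcal O(1)}+\mathcal O\Big(\mathcal C\,\frac d{\log d}\,\log\log\frac1\epsilon\Big)$$
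*operations. For fixed $n$ and $n_c$, the second term is $\mathcal O((N^2+Nm^2)\log\log(1/\epsilon))$, and an iteration of the eager variant costs $\mathcal O(N^2+Nm^2)$ for $t\ge t_0$.*

## 4. Examples

### A cycle of fast-SLS

Take $N=2$, $n_x=n_u=1$ and
$$\bar x_0=A_0=B_0=0,\qquad A_1=B_1=E_1=1,\qquad E_0=4.$$
Let the nominal input and terminal weights be $3$, and let all other weights be $1$. Impose $x_2\le2$ and write $\phi=\Phi^x_{2,0}$.

For $\epsilon_\beta=0$, the nominal problem of fast-SLS minimizes $6v_1^2$ subject to $v_1+|\phi|\le1$. Its multiplier is $12(|\phi|-1)_+$. The controller step therefore minimizes
$$(\phi^+-4)^2+(1+\eta)(\phi^+)^2,\qquad \eta=6(1-1/|\phi|)_+,$$
and gives $\phi^+=4/(2+\eta)$.

The optimum $\phi=5/4$ satisfies LICQ, second-order sufficiency and strict complementarity. Yet the iteration has slope $-3/2$ there, and it has the cycle $2\mapsto4/5\mapsto2$. The constraint is strictly inactive near $\phi=4/5$, so a cycle persists for all small $\epsilon_\beta>0$. The problem is strictly feasible, and Theorem 1 applies.

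### Failure of the conic error bound

Take $N=2$, $n_x=2$, $n_u=1$, identity weights and $\epsilon_\beta=0$. Let $\bar x_0$, $A_0$, $A_1$ and $B_1$ be zero, let $E_0=E_1=\mathrm{Id}$, and let $B_0=\mathbf e:=(1,0)$. With $\mathbf u=(3/5,4/5)$, impose
$$\mathbf e^\top x_1+u_1+\tfrac65\le0,\qquad\big|(\mathbf e+\mathbf u)^\top x_1+u_1+\tfrac{36}{25}\big|\le1.$$
For $q=(\Phi^u_{1,0})^\top$, problem (2) amounts to minimizing $v_0^2+\frac12v_1^2+\frac12\|q\|^2$ subject to
$$v_0+v_1+\tfrac65+\|q+\mathbf e\|\le0,\qquad\pm\big(\tfrac85v_0+v_1+\tfrac{36}{25}\big)+\|q+\mathbf e+\mathbf u\|\le1.$$
It is strictly feasible: take $q=-\mathbf e-\mathbf u$, set the bracket to zero, and let $v_0$ be large.

At $(v_0,v_1,q)=(-\frac25,-\frac45,-\mathbf e)$, all three constraints are active. Stationarity requires $\mu_1=\frac45$, $\mu_2=\mu_3$ and $\xi_1=\mathbf e-2\mu_2\mathbf u$. Since
$$\|\xi_1\|^2=\tfrac{16}{25}+\big(2\mu_2-\tfrac35\big)^2,$$
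the cone condition $\|\xi_1\|\le\mu_1$ holds only for $\mu_2=\frac3{10}$. This point is therefore optimal, with a unique multiplier.

Now set $2\mu_2=2\mu_3=\frac35+\tau$, keep the second and third $\xi$-components aligned with their $\phi$-components, and rescale $\xi_1$ to length $\frac45$. Stationarity is violated by $\mathcal O(\tau^2)$, and all other KKT conditions hold. By (3), the dual gap is $\mathcal O(\tau^4)$. The distance to the true multiplier is at least $|\tau|/2$.

Thus both the Lipschitz KKT error bound and dual quadratic growth fail. In the reduced system, the multipliers form a whole line, and Lemma 2(a) holds.

## 5. Conclusion

For the linear SLS problem with positive definite weights, the existence of a multiplier suffices for global and superlinear convergence. With $\mathcal O(n)$ constraints per stage, the cost per iteration is of the same order as that of fast-SLS. Small disturbances, smoothing, LICQ and strict complementarity are not needed.

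The guarantee concerns a new algorithm, not the original alternation. Its transient depends on the instance, and the algorithm does not certify when that transient has ended. The analysis assumes exact arithmetic, which matters because the weights $1/\rho$ become large near the solution. We have not evaluated floating-point behavior or practical running times.
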